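\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Conformal Prediction under the Best of All Splitting Rules:\\ Sharp Rates in Gaussian Linear Regression}
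\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A split conformal interval keeps its coverage conditionally on everything the learner has seen. Work on optimal splitting has tuned the size of a uniformly random calibration set. We optimize over every way of dividing the information in the sample, including data-dependent subsets, added noise and arbitrary summaries, subject to this conditional guarantee for all exchangeable distributions. Consider Gaussian linear regression with $n$ observations, $d\le\gamma n$ covariates ($\gamma<1$) and a fixed coverage level. For prediction sets of the form ``fitted value plus a calibrated set of residuals'', we prove that the minimax excess expected length over the parametric interval is of order $n^{-1}+(d/n^2)^{2/3}$. Least squares on a random split pays $\sqrt d/n$. The optimal rate is attained by holding out on the order of $\min\{\sqrt n,(n^2/d)^{1/3}\}$ observations, and no smaller order suffices. When $d$ is proportional to $n$, the calibration size thus falls from $n^{1/2}$ to $n^{1/3}$ and the excess length from $n^{-1/2}$ to $n^{-2/3}$. The lower bound comes from a trade-off between interval length and the risk of the fitted model, which applies to sets of any shape. The upper bound comes from a new splitting rule with hidden, response-dependent holdout probabilities, whose finite-sample coverage guarantee holds for every learner.
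\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction; data splitting; minimax excess length; high-dimensional regression.

\noindent\textbf{MSC2020:} Primary 62G15, 62C20; Secondary 62J05.

\section{Introduction}

Conformal prediction attaches to any regression method a prediction set whose coverage is guaranteed in finite samples, provided the data are exchangeable~\cite{vovk}. In its split form~\cite{papa,lei}, one part of the sample trains the model and the other part calibrates it. Splitting saves computation, and it also gives a stronger guarantee than full conformal prediction: coverage holds conditionally on the training set. The analyst may therefore inspect the training data, choose the level, or decide whether to use the model at all, and the guarantee survives.

This protection makes the interval longer. The size of split conformal sets is analyzed in~\cite{lei,dhillon}, and lower bounds within the standard split construction appear in~\cite{zhang}. Das, Yaghooti, Kuffner and Lahiri~\cite{das} asked which split gives the shortest interval. They expanded the expected length into a training term, governed by the risk of the learner, and a calibration term of order $1/n_2$, where $n_2$ is the calibration size. They then chose $n_2$ by balancing the two terms, with Gaussian linear regression as their first example.

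Other methods avoid the split and accept a different guarantee. Full conformal prediction has marginal coverage $1-\alpha$. The jackknife+~\cite{jack}, the tournament correction~\cite{tournament} and rolling conformal prediction~\cite{rolling} guarantee marginal coverage $1-2\alpha$. Calibration on the training data of a differentially private learner has a coverage gap that depends on the privacy level~\cite{cho}.

The question of~\cite{das} is wider than the choice of $n_2$. One may choose \emph{which} observations to hold out after looking at their responses, and then reweight, as Xie et al.~\cite{xie} do for rare classes. One may also give the learner noisy data or a summary. In selective inference, such devices can improve on sample splitting~\cite{fst,rasines,leiner}. To our knowledge, it has not been determined how short an interval can be when all these options are allowed and the guarantee of splitting is kept. We determine the rate in Gaussian linear regression with $d\le\gamma n$ covariates, $\gamma<1$. Our contributions are the following.
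\begin{itemize}
\item \emph{A lower bound for every splitting rule.} Suppose that coverage holds conditionally on the fitted model for all exchangeable distributions, and that the prediction set is the fitted value plus a set of residuals. Then the worst-case excess length is at least of order $r_n=n^{-1}+(d/n^2)^{2/3}$. For sets of any shape, the same bound holds for the larger of the excess length and the excess risk of the model.
\item \emph{A splitting rule that attains it.} The rule releases the data to the learner in rounds, with holdout probabilities that the learner never sees. It is valid for any learner and any exchangeable data. With $O(\log\log n)$ least squares fits, it gives an interval of excess length $O(r_n)$.
\item \emph{The optimal calibration size.} The smallest expected calibration size that achieves this rate is of order $\min\{\sqrt n,(n^2/d)^{1/3}\}$.
\end{itemize}

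Several ingredients have antecedents. Our validity proof is an instance of weighted conformal prediction~\cite{wcp}, in the general form of~\cite{unify}. Subsampling by disagreement with a pilot model is used in local case-control sampling~\cite{fh}. The gain from hiding the holdout probabilities is related to the efficiency of estimated propensity scores~\cite{hir}, and we analyze it by the integration by parts behind the van Trees inequality~\cite{gill}. The rounds telescope as in multilevel Monte Carlo~\cite{giles}. The lower bound is in the spirit of tracing attacks~\cite{dwork}: an accurate fit reveals which observation it was not trained on.

Section~\ref{sec:background} reviews split conformal prediction and defines the class of procedures. Section~\ref{sec:main} states the results and describes the splitting rule. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:proofs} contains the proofs.

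\section{Background on split conformal prediction}\label{sec:background}

We observe $Z_i=(X_i,Y_i)\in\R^d\times\R$ for $i\le n$ and wish to predict $Y_{n+1}$ from $X_{n+1}$. A prediction set is a subset $\cC$ of $\R^d\times\R$, with sections $\cC(x)=\{y:(x,y)\in\cC\}$. The level $\alpha\in(0,1)$ is fixed, and all maps are assumed measurable.

\subsection{Random splits}
The standard method fits $\hat f$ on a training set $\cD_1$ chosen independently of the data. It reports $\cC(x)=[\hat f(x)-\hat q,\hat f(x)+\hat q]$, where $\hat q$ is the $\lceil(n_2+1)(1-\alpha)\rceil$-th smallest absolute residual among the other $n_2$ observations. If $Z_1,\dots,Z_{n+1}$ are exchangeable, then $\Pr\{Z_{n+1}\in\cC\mid\cD_1\}\ge1-\alpha$. This probability conditions on the learner's input and averages over the calibration data and the test point. We take this property as the definition of a valid split.

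\subsection{General splitting protocols}
\begin{definition}
A \emph{protocol} maps $Z_1,\dots,Z_n$ and independent randomization to a message $T$, a fitted function $\hat f$ determined by $T$, and a prediction set $\cC$. It is \emph{valid} if, for every exchangeable law of $Z_1,\dots,Z_{n+1}$,
\begin{equation}\label{eq:valid}
\Pr\{Z_{n+1}\in\cC\mid T\}\ge1-\alpha\quad\text{almost surely}.
\end{equation}
It is a \emph{residual protocol} if $\cC(x)=\hat f(x)+\mathcal A$, where $\mathcal A\subset\R$ may depend on the whole sample and the randomization, but not on $x$. It is a \emph{subset protocol} if $T$ reveals the indices and values of a training set; we then write $n_2$ for the number of remaining observations.
\end{definition}

The message is whatever the learner sees. It may be a subsample, a perturbed or synthetic data set, or $\hat f$ itself. The last choice gives the weakest requirement, namely coverage conditional on the fitted model. The symmetric and asymmetric intervals of~\cite{das} are both valid residual subset protocols.

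\section{Main results}\label{sec:main}

\subsection{Notation}
We write $|A|$ for Lebesgue measure or cardinality, $A\triangle B$ for the symmetric difference, $a_+=\max(a,0)$ and $Pg=\int g\,dP$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $q=\Phi^{-1}(1-\alpha/2)$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and on the constant $\gamma$ below, as do the constants implied by $\asymp$ and by ``$n$ sufficiently large''.

\subsection{Conditions}
Coverage will require only exchangeability. Length is evaluated in the linear model of~\cite{das}, with the dimension allowed to grow.
\begin{enumerate}[label={(A.\arabic*)}]
\item\label{A1} The observations are i.i.d.\ with $Y=X^\top\theta+\epsilon$, where $X\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,1)$ are independent, and $\theta\in\R^d$ is unknown.
\item\label{A2} $1\le d\le\gamma n$ for a fixed $\gamma<1$, and $n$ is sufficiently large.
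\end{enumerate}
Put
\[
\tau_n^2=1+\frac{d}{n-d-1},\qquad \cL_n=2q\tau_n,\qquad r_n=\frac1n+\Big(\frac d{n^2}\Big)^{2/3}.
\]
The \emph{excess length} and \emph{excess risk} of a protocol are
\[
\cE=\sup_\theta\E_\theta|\cC(X_{n+1})|-\cL_n,\qquad
\cR=\sup_\theta\E_\theta\{\hat f(X_{n+1})-X_{n+1}^\top\theta\}^2-\frac d{n-d-1}.
\]
Both are measured against least squares on all $n$ observations, whose risk $d/(n-d-1)$ is minimax. The Gaussian prediction interval with known variance has expected length at most $\cL_n$. Conversely, by \eqref{eq:lagrange} below, no set with marginal coverage $1-\alpha$ under \ref{A1} has worst-case expected length below $\cL_n-Cd/n^2$. Since $d/n^2\le n^{-1/3}r_n$, the benchmark $\cL_n$ is the parametric optimum up to $o(r_n)$.

\subsection{Main results}
Our first theorem identifies the cost of the best split and the calibration size that it needs.

\begin{theorem}\label{thm:main}
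Suppose that \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(a)] Every valid residual protocol satisfies $\cE\ge c\,r_n$. If it is also a subset protocol with $\sup_\theta\E_\theta n_2\le m$, then in addition $\cE\ge c/(m+1)^2$.
\item[(b)] Let $(\log n)^2\le m\le r_n^{-1/2}$. There is a valid residual subset protocol with
\[
\sup_\theta\E_\theta n_2\le Cm,\qquad \cE\le\frac C{m^2},\qquad \cR\le\frac{Cdm}{n^2}.
\]
It uses at most $C\log\log n$ least squares fits. Its prediction set is an interval centered at the least squares fit to its training set.
\end{itemize}
Consequently,
\[
\inf_{\text{valid residual protocols}}\cE\;\asymp\;\frac1n+\Big(\frac d{n^2}\Big)^{2/3},
\]
and among residual subset protocols the smallest calibration size attaining this rate is of order $r_n^{-1/2}\asymp\min\{\sqrt n,(n^2/d)^{1/3}\}$.
\end{theorem}

\begin{remark}
The rate changes form at $d\asymp\sqrt n$. Below this dimension, a distribution-free guarantee conditional on the model costs only $O(1/n)$. Above it, the cost is larger for every learner and every way of perturbing or summarizing the data. In both regimes a well-chosen subset is rate-optimal, so adding noise cannot improve the order.
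\end{remark}

Some link between $\cC$ and $\hat f$ is needed in part (a), since otherwise one could send an empty message and run full conformal prediction. The next theorem allows any shape of $\cC$, and charges for the risk of $\hat f$ instead.

\begin{theorem}\label{thm:tradeoff}
Suppose that \ref{A1} and \ref{A2} hold. There is $d_0=d_0(\alpha,\gamma)$ such that, for $d\ge d_0$, every valid protocol satisfies
\begin{equation}\label{eq:tradeoff}
\Big(\cE_++\frac d{n^2}\Big)\Big(\cR+\frac d{n^2}\Big)^2\ge c\,\Big(\frac d{n^2}\Big)^2 .
\end{equation}
Furthermore, for every $d$ allowed by \ref{A2}, every valid protocol has $\max(\cE,\cR)\ge c\,r_n$.
\end{theorem}

\begin{remark}
One training observation is worth about $d/n^2$ in risk. Inequality \eqref{eq:tradeoff} says, up to the additive terms $d/n^2$, that a model which gives up the worth of $m$ observations must carry excess length of order $1/m^2$ or more. Theorem~\ref{thm:main}(b) attains this curve throughout its range of $m$. At the extreme, for $d\ge d_0$, any distribution-free set that covers conditionally on the full-sample least squares fit has excess length bounded away from zero.
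\end{remark}

\subsection{Examples}
For comparison, consider least squares on a random split with $C\le n_2\le(1-\gamma)n/2$. Given the fit $\hat\theta_1$, the residuals are $\mathcal N(0,\tau^2)$ with $\tau^2=1+\|\hat\theta_1-\theta\|^2$. The expected length is therefore $2\,\E\tau\,\E Q(V)$. Here $Q(u)=\Phi^{-1}((1+u)/2)$, and $V$ is a uniform order statistic with mean in $[1-\alpha,1-\alpha+1/n_2]$ and variance of order $1/n_2$. We have $\E\tau-\tau_n\asymp dn_2/n^2$ and, since $Q''>0$, also $\E Q(V)-q\asymp1/n_2$. Thus
\[
\cE\asymp\frac{dn_2}{n^2}+\frac1{n_2},
\]
which is smallest at $n_2\asymp n/\sqrt d$, where it has order $\sqrt d/n$. The table compares this with Theorem~\ref{thm:main}. When $d\asymp n^{1-\beta}$, the risk of the learner has order $n^{-\beta}$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Random split}&\multicolumn{2}{c}{Optimal split}\\
Dimension&$n_2$&$\cE$&smallest $n_2$&$\cE$\\
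\midrule
$d$ fixed&$n$&$n^{-1}$&$n^{1/2}$&$n^{-1}$\\
$d\asymp n^{1-\beta}$, $1/2\le\beta<1$&$n^{(1+\beta)/2}$&$n^{-(1+\beta)/2}$&$n^{1/2}$&$n^{-1}$\\
$d\asymp n^{1-\beta}$, $0<\beta\le1/2$&$n^{(1+\beta)/2}$&$n^{-(1+\beta)/2}$&$n^{(1+\beta)/3}$&$n^{-2(1+\beta)/3}$\\
$d\asymp n$&$n^{1/2}$&$n^{-1/2}$&$n^{1/3}$&$n^{-2/3}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Data based choice of the calibration set}\label{sec:algorithm}
We now describe the splitting rule for an arbitrary learner. Conditions \ref{A1} and \ref{A2} are not assumed in this subsection.

Partition $\{1,\dots,n\}$ in advance into an initial training set $I_0$, a pool $H_0$ of size $N$, and a reserve $I_1$ of size $\lceil1/\alpha\rceil$. Choose positive numbers $\rho_0=1$ and $\rho_k\le\rho_{k-1}/6$ for $1\le k\le L$. Write $m_k=N\rho_k$ and $m=m_L$.

\bigskip
\noindent\textbf{Algorithm Description.}
\begin{enumerate}
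\item Draw $\xi_1,\dots,\xi_L$ with density $h(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$, and draw $U$ and $(U_i)_{i\in H_0}$ uniformly on $(0,1)$, all independently. Keep them hidden from the learner. Release $I_0$ to the learner, and set $\psi_0=0$ and $e_0=1$.
\item For $k=1,\dots,L$:
\begin{enumerate}
\item The learner names a pilot set $B_k\subset\R^d\times\R$, its current guess at the prediction set. Put
\[
\psi_k(z)=\one\{z\notin B_k\}-\alpha,\qquad e_k(z)=\rho_k\{1+\xi_k\psi_k(z)\}.
\]
\item Keep $H_k=\{i\in H_{k-1}:U_i\le e_k(Z_i)\}$ and release $R_k=H_{k-1}\setminus H_k$.
\end{enumerate}
\item The learner names a score $s:\R^d\times\R\to\R$.
\item Holding the data, the pilots and the partition fixed, let $\langle\cdot\rangle$ denote the average over $\xi\in[-\frac12,\frac12]^L$ with density proportional to
\begin{equation}\label{eq:posterior}
\prod_{k=1}^L\Big[h(\xi_k)\prod_{i\in R_k}(e_{k-1}-e_k)(Z_i)\Big]\prod_{i\in H_L}e_L(Z_i).
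\end{equation}
With $W_i(z)=\langle e_L(z)/e_L(Z_i)\rangle$, report $\cC=\{z:p(z)>\alpha\}$, where
\begin{equation}\label{eq:pvalue}
p(z)=\frac{U+\sum_{i\in H_L}W_i(z)\big[\one\{s(Z_i)>s(z)\}+U\one\{s(Z_i)=s(z)\}\big]}{1+\sum_{i\in H_L}W_i(z)} .
\end{equation}
\item In the exceptional case $|H_L|<m/4$, use \eqref{eq:pvalue} with $I_1$ in place of $H_L$ and $W_i\equiv1$.
\end{enumerate}

Let $T_k$ record what the learner knows after round $k$: the indices, values and rounds of the released observations, and its own randomization. Thus $B_k$ is any function of $T_{k-1}$, and $s$ is any function of $T_L$. The choice of the $\rho_k$ gives
\begin{equation}\label{eq:bounds}
\tfrac12\rho_k\le e_k\le\tfrac32\rho_k,\qquad e_{k-1}-e_k\ge\tfrac14\rho_{k-1},\qquad \tfrac13\le W_i\le3 .
\end{equation}
The weights take at most two values other than $1$. Each factor of \eqref{eq:posterior} involves at most two consecutive $\xi_k$, so the weights can be computed by a forward recursion of one-dimensional integrals.

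\begin{theorem}\label{thm:rule}
Consider any learner.
\begin{itemize}
\item[(a)] If $Z_1,\dots,Z_{n+1}$ are exchangeable, then $\Pr\{Z_{n+1}\in\cC\mid T_L\}=1-\alpha$ almost surely.
\item[(b)] Suppose that the $Z_i$ are i.i.d.\ with law $P$, and that the fitted score almost surely has a continuous distribution under $P$. Let $u(z)=P\{z':s(z')\le s(z)\}$, and let $B_*=\{u\le1-\alpha\}$ be the perfectly calibrated set. Define
\[
\Delta=\sup_{z\in\cC\triangle B_*}|u(z)-(1-\alpha)|,\qquad \delta_k=\E P(B_k\triangle B_*),
\]
with $\sup\emptyset=0$. Then
\begin{equation}\label{eq:accuracy}
\E\Delta^2\le C\,\cV,\qquad\text{where}\quad \cV=\frac1N+\frac1{m^2}+\sum_{k=1}^L\frac{\delta_k}{m_k}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
For a random calibration set of size $m$, the squared calibration error has order $1/m$. In \eqref{eq:accuracy}, this rate is paid only on the region where a pilot disagrees with the final set. Because $\xi$ is hidden, the weights must infer the holdout probabilities by comparing the held-out observations with the released ones. This comparison brings the frequencies of the whole pool into the calibration.
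\end{remark}

A few rounds suffice when the pilots stabilize. For $1\le m\le N/6$, set $b_0=1$ and $b_{j+1}=6b_j^{3/2}$. Let $L$ be the largest integer with $mb_{L-1}\le N/6$, and take
\begin{equation}\label{eq:schedule}
m_k=m\,b_{L-k},\qquad k=1,\dots,L.
\end{equation}
Then $L=O(\log\log N)$.

\begin{corollary}\label{cor:stable}
In the setting of Theorem~\ref{thm:rule}(b), use the schedule \eqref{eq:schedule}. If $\delta_k\le K(\sqrt{\lambda m_{k-1}}+N^{-1/2})$ for all $k$, with $K\ge1$ and $\lambda>0$, then
\[
\cV\le CK\Big(\frac1N+\frac1{m^2}+\sqrt{\frac\lambda m}\Big).
\]
\end{corollary}

Here $\lambda$ plays the role of the squared influence of one observation on the fit. We verify the hypothesis for least squares with $\lambda=d/n^2$. The last two terms then balance the training loss $\lambda m$ at the same point, $m=\lambda^{-1/3}$, which explains the cube root.

\section{Discussion and future directions}\label{sec:discussion}
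In growing dimension, the choice of which observations to hold out changes the rate at which a split interval approaches the parametric one. Our upper bound does not use the normalizations in \ref{A1}. The protocol is equivariant, so the bound extends to any nonsingular design covariance and any noise variance, with lengths and risks rescaled.

The results have limits. The lower bounds use \eqref{eq:valid} for all exchangeable laws. They do not apply to methods with only marginal coverage, and we do not know whether they persist when \eqref{eq:valid} is required only for i.i.d.\ laws. Theorem~\ref{thm:rule} holds for any learner, but the matching rates are proved only under \ref{A1} and \ref{A2}. For kernel methods or neural networks, one would have to verify the hypothesis of Corollary~\ref{cor:stable} and bound the effect of a response-dependent split on the risk. Finally, we have not optimized constants or run experiments, so we make no claim about the sample size at which the new rule overtakes a random split.

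\section{Proof of the main results}\label{sec:proofs}
We begin with Theorem~\ref{thm:rule}, deduce the upper bound, and then prove the lower bounds.

\subsection{The splitting rule}

\begin{proof}[Proof of Theorem~\ref{thm:rule}(a)]
Condition on the learner's randomization, and fix a partition $(R_1,\dots,R_L,H_L)$ of the pool. The pilot $B_k$ is determined by the observations in $I_0,R_1,\dots,R_{k-1}$. Hence, given the data, the probability that the algorithm returns this partition is the integral of \eqref{eq:posterior} over $\xi$. For fixed released observations, this integral is a symmetric function $\Lambda$ of $(Z_i)_{i\in H_L}$. It involves neither the reserve nor $Z_{n+1}$.

Condition on the released observations and on the multiset $\mathcal B$ of observations indexed by $H_L\cup\{n+1\}$. By exchangeability, all arrangements of $\mathcal B$ are equally likely. After conditioning also on the returned partition, Bayes' rule shows that the law $\mu$ of $Z_{n+1}$ gives each element $z$ of $\mathcal B$ mass proportional to $\Lambda(\mathcal B\setminus\{z\})$. For $i\in H_L$,
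\[
\frac{\Lambda(\mathcal B\setminus\{Z_i\})}{\Lambda(\mathcal B\setminus\{Z_{n+1}\})}=\Big\langle\frac{e_L(Z_{n+1})}{e_L(Z_i)}\Big\rangle=W_i(Z_{n+1}).
\]
Therefore $p(Z_{n+1})=\mu\{s>s(Z_{n+1})\}+U\mu\{s=s(Z_{n+1})\}$, which is conditionally uniform on $(0,1)$.

The event $|H_L|<m/4$ is determined by $T_L$. Given $T_L$, the reserve and $Z_{n+1}$ remain exchangeable, so on this event the same argument applies with equal masses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}(b)]
Let $M=|H_L|$, $\psi_*=\one\{z\notin B_*\}-\alpha$ and $\cF_k=\sigma(T_k,\xi)$. We use two facts that follow from the product form of the likelihood. First, given $\cF_k$, the pairs $(Z_i,U_i)$, $i\in H_k$, are i.i.d.\ with their original law conditioned on $U_i\le e_k(Z_i)$. In particular, these $Z_i$ have density $e_k/Pe_k\in[\frac13,3]$ with respect to $P$. Second, \eqref{eq:posterior} is proportional to the conditional density of $\xi$ given the data and $T_L$, so $\E\langle g\rangle=\E g$.

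\medskip\noindent\emph{Step 1: integration by parts.}
The operator $\partial=\sum_k\rho_k^{-1}\partial/\partial\xi_k$ satisfies $\partial e_k=\psi_k$. Applying it to the logarithm of \eqref{eq:posterior} gives
\[
S=S_0-\sum_{k=1}^L\sum_{i\in R_k}\frac{\psi_k-\psi_{k-1}}{e_{k-1}-e_k}(Z_i)+\sum_{i\in H_L}\frac{\psi_L}{e_L}(Z_i),
\qquad S_0=\sum_{k=1}^L\frac{h'(\xi_k)}{\rho_kh(\xi_k)} .
\]
Since $\int h'=0$ and $\int h'^2/h=4\pi^2$, we have $\E S_0^2\le C\rho_L^{-2}$. The density \eqref{eq:posterior} vanishes on the boundary of the cube, so for smooth $g$,
\begin{equation}\label{eq:ibp}
\langle gS\rangle=-\langle\partial g\rangle .
\end{equation}
Let $A=\sum_{i\in H_L}\psi_*(Z_i)/e_L(Z_i)$. Taking $g=e_L(z)$ in \eqref{eq:ibp} gives, for every $z$,
\begin{equation}\label{eq:Gamma}
\Big|\sum_{i\in H_L}W_i(z)\psi_*(Z_i)\Big|=|\langle e_L(z)A\rangle|\le\Gamma:=1+\tfrac32\rho_L\langle|A-S|\rangle .
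\end{equation}

\medskip\noindent\emph{Step 2: a martingale.}
Put $\psi_{L+1}=\psi_*$, $e_{L+1}=0$ and $R_{L+1}=H_L$. Let $a_k=P\psi_k$, so that $a_0=a_{L+1}=0$. For $k\le L$ let $N_k=|H_k|/Pe_k$. Define
\[
V_k=\sum_{j=1}^k\sum_{i\in R_j}\frac{\psi_j-\psi_{j-1}}{e_{j-1}-e_j}(Z_i)-a_kN_k,\qquad 0\le k\le L+1,
\]
omitting, here and below, any term with the factor $a_{L+1}$. Then $V_0=0$ and $A-S=V_{L+1}-S_0$. Moreover, $V_k-V_{k-1}=a_{k-1}N_{k-1}+\sum_{i\in H_{k-1}}\zeta_i$, where
\[
\zeta_i=\one\{i\in R_k\}\frac{\psi_k-\psi_{k-1}}{e_{k-1}-e_k}(Z_i)-\one\{i\in H_k\}\frac{a_k}{Pe_k}.
\]
Given $\cF_{k-1}$, the $\zeta_i$ are i.i.d.\ with mean $\{(a_k-a_{k-1})-a_k\}/Pe_{k-1}=-a_{k-1}/Pe_{k-1}$. Thus $(V_k)$ is a martingale. Bounding the variance of $\zeta_i$ by its second moment and using \eqref{eq:bounds},
\[
\E\{(V_k-V_{k-1})^2\mid\cF_{k-1}\}\le N_{k-1}\Big\{\frac{4P(\psi_k-\psi_{k-1})^2}{\rho_{k-1}}+\frac{2a_k^2}{\rho_k}\Big\}.
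\]
Write $D_k=P(B_k\triangle B_*)$ and $D_{L+1}=0$. Then $a_k^2\le D_k$, $P\psi_1^2\le1$, and $P(\psi_k-\psi_{k-1})^2\le D_k+D_{k-1}$ for $k\ge2$.

For $1\le j\le L$, $|H_j|$ is at most $\bar M_j=\#\{i\in H_0:U_i\le\frac32\rho_j\}$, a binomial variable with mean $\frac32m_j$. The inequality $(x-t)_+\le x^2/(4t)$ gives $\E(\bar M_j-3m_j)_+\le\frac14$. Since $N_j\le2\bar M_j/\rho_j$, every random variable $D\in[0,1]$ satisfies $\E(N_jD)\le6N\,\E D+1/(2\rho_j)$. Also $N_0=N$. Summing over $k$ yields
\begin{equation}\label{eq:mart}
\E V_L^2\le\E V_{L+1}^2\le C\Big(N+N\sum_{k=1}^L\frac{\delta_k}{\rho_k}+\frac1{\rho_L^2}\Big)=CN^2\cV .
\end{equation}
By Jensen's inequality and $N\rho_L=m$, it follows that $\E\Gamma^2\le Cm^2\cV$.

\medskip\noindent\emph{Step 3: locating the boundary of $\cC$.}
Suppose that $M\ge m/4$. Then $z\in\cC$ if and only if $\nu(z)>0$, where
\begin{equation}\label{eq:nu}
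\nu(z)=U-\alpha+\sum_{i\in H_L}W_i(z)\big[\one\{s(Z_i)>s(z)\}+U\one\{s(Z_i)=s(z)\}-\alpha\big].
\end{equation}
Let $j_*=\lceil3\Gamma+3\rceil$, and compare \eqref{eq:nu} with the sum in \eqref{eq:Gamma}. If at least $j_*$ of the values $u(Z_i)$, $i\in H_L$, lie in $(1-\alpha,u(z))$, then $\nu(z)\le1-\alpha+\Gamma-j_*/3<0$. If at least $j_*$ lie in $(u(z),1-\alpha]$, then $\nu(z)\ge-\alpha-\Gamma+j_*/3>0$.

Let $t_j$ be the larger of the distances from $1-\alpha$ to the $j$-th nearest such value on its left and on its right. A missing value is replaced by the corresponding endpoint of $[0,1]$. We have shown that $\Delta\le t_{j_*}$. Given $\cF_L$, the values $u(Z_i)$ are i.i.d.\ with density at least $\frac13$ on $[0,1]$. The exponential Markov inequality therefore gives
\[
\Pr(t_j>t\mid\cF_L)\le2\exp\{j-(1-e^{-1})Mt/3\}\le2\exp(j-mt/20).
\]
By a union bound, $\Theta=\sup_{j\ge1}(mt_j/20-2j)_+$ satisfies $\Pr(\Theta>x\mid\cF_L)\le2e^{-x}$. As $m\Delta\le20(2j_*+\Theta)$, we obtain $\E(\Delta^2;M\ge m/4)\le C\cV$.

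Finally, $M\ge\#\{i\in H_0:U_i\le\rho_L/2\}$, so $\Pr(M<m/4)\le e^{-m/16}\le C/m^2$. Since $\Delta\le1$, this proves \eqref{eq:accuracy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
The schedule satisfies $6m_k\le m_{k-1}\le36\,m\,b_{L-k}^{3/2}$ for $1\le k\le L$; for $k=1$ the upper bound is the maximality of $L$. Hence $\sum_k\sqrt{m_{k-1}}/m_k\le6m^{-1/2}\sum_jb_j^{-1/4}\le Cm^{-1/2}$. Also $\sum_kN^{-1/2}/m_k\le2N^{-1/2}/m\le N^{-1}+m^{-2}$.
\end{proof}

\subsection{The upper bound}
Let $\bX$ be the $n\times d$ design matrix, $\bY$ the response vector, and $\hat\theta$ the least squares estimator on all $n$ observations. We use two standard Gaussian facts.
\begin{enumerate}[label={(G.\arabic*)}]
\item\label{G1} Both $\|\hat\theta-\theta\|^2$ and $X_{n+1}^\top(\bX^\top\bX)^{-1}X_{n+1}$ are distributed as a ratio $\chi^2_d/\chi^2_{n-d+1}$ of independent variables. Under \ref{A2}, this ratio has mean $\tau_n^2-1$ and variance at most $Cd/n^2$.
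\item\label{G2} Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of a $k\times d$ standard Gaussian matrix, with $k\ge d+4$. Then $\Pr(\sigma_{\max}>3\sqrt k)\le e^{-k/2}$. For $t\ge1$, $\Pr\{\sigma_{\min}^{-1}\ge te\sqrt k/(k-d+1)\}\le t^{-(k-d+1)}$ \cite[Proposition~10.4]{hmt}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $|I_0|=\lceil(1+\gamma)n/2\rceil$, so that $N\asymp n$, and use the schedule \eqref{eq:schedule}. For large $n$ we have $L\ge2$ and $m_{L-1}=6m$. Let $\hat\theta_k$ be the (minimum norm) least squares estimator on the observations in $T_k$. Let $\hat\sigma^2$ be the residual sum of squares on $I_0$ divided by $|I_0|-d$. Choose
\[
\hat t=q\tau_n\hat\sigma,\qquad B_k=\{|y-x^\top\hat\theta_{k-1}|\le\hat t\},\qquad s(x,y)=|y-x^\top\hat\theta_{L-1}| .
\]
The model is not refitted after the last round. The protocol has message $T_{L-1}$ and fit $\hat f(x)=x^\top\hat\theta_{L-1}$. It reports the interval $\bar\cC(x)=[\hat f(x)-\hat q,\hat f(x)+\hat q]$, where $\hat q=\sup_{z\in\cC}s(z)$. Since $\bar\cC\supset\cC$, it is valid by Theorem~\ref{thm:rule}(a). It uses $L$ fits, and $\E n_2\le9m+|I_1|$.

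The restriction $m\le r_n^{-1/2}$ gives
\begin{equation}\label{eq:range}
1/n\le m^{-2},\qquad d/n^2\le m^{-3}.
\end{equation}
Call an event \emph{negligible} if its probability is at most $Cn\exp\{-c(\log n)^2\}$. A variable with polynomially bounded second moment contributes $O(n^{-10})$ on such an event. Let $\sigma_0$ be the smallest singular value of the design on $I_0$, and put $v_k=\hat\theta_k-\theta$ and $v_{-1}=0$. Every $\|v_k\|$, and also $\|\hat\theta-\theta\|$, is at most $(\sum_{i\le n}\epsilon_i^2)^{1/2}/\sigma_0$. By \ref{G2}, this bound has bounded eighth moment and is at most $C$ outside a negligible event.

\medskip\noindent\emph{Step 1: the effect of the split on least squares.}
We claim that
\begin{equation}\label{eq:drift}
\E\|\hat\theta_k-\hat\theta\|^2\le Cdm_k/n^2,\qquad 0\le k\le L-1 .
\end{equation}
The event $\Omega_k=\{\sigma_0^2\ge cn,\ |H_j|\le3m_j\text{ for all }j\le k\}$ belongs to $\cF_k$, and its complement is negligible. Given $\cF_k$, the observations in $H_k$ are i.i.d.\ with a law $P_k$ of density $e_k/Pe_k\le3$ with respect to $P$. For real $a$ and $t\ge0$,
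\[
|\E(\epsilon\one\{|\epsilon-a|>t\})|=|\phi(t+a)-\phi(t-a)|\le|a| .
\]
Apply this with $a=X^\top v_{k-1}$ and use the Cauchy--Schwarz inequality in each direction. We get $\|P(X\epsilon\psi_k)\|\le\|v_{k-1}\|$. Since $P(X\epsilon)=0$, also $\|P_k(X\epsilon)\|\le\|v_{k-1}\|$.

On $\Omega_k$ we have $\|v_k\|\le Cn^{-1}\|\sum_{I_0\cup H_0}X_i\epsilon_i-\sum_{H_k}X_i\epsilon_i\|$. Thus $w_k=\E(\|v_k\|^2;\Omega_k)$, with $w_{-1}=0$, satisfies
\[
w_k\le Cn^{-2}(nd+m_kd+m_k^2w_{k-1})\le Cd/n+C\,36^{-k}w_{k-1}.
\]
The coefficient of $w_{k-1}$ is at most $\frac12$ after a bounded number of steps, so $w_k\le Cd/n$ uniformly in $k$. The normal equations give
\[
\hat\theta-\hat\theta_k=(\bX^\top\bX)^{-1}\sum_{i\in H_k\cup I_1}X_i(\epsilon_i-X_i^\top v_k).
\]
Given $\cF_k$, the summands are independent. Their means have norm at most $\|v_{k-1}\|+3\|v_k\|$, and their second moments are at most $9d(1+\|v_k\|^2)$. Hence $\E(\|\hat\theta-\hat\theta_k\|^2;\Omega_k)\le Cn^{-2}(m_kd+m_k^2d/n)$, which proves \eqref{eq:drift}.

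Replacing $\bY$ by $\bY+\bX b$ shifts all the estimators by $b$ and leaves the partition unchanged. So $\hat\theta_{L-1}-\hat\theta$ is a function of $\bX$, of $\bY-\bX\hat\theta$ and of the randomization. Given these, $\hat\theta-\theta$ has mean zero. Therefore
\begin{equation}\label{eq:risk}
\cR=\E\|\hat\theta_{L-1}-\hat\theta\|^2\le Cdm/n^2\le C/m^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the pilots.}
Let $\tau^2=1+\|v_{L-1}\|^2$. Under $P$, the residual of $\hat f$ is $\mathcal N(0,\tau^2)$. So $s=\tau Q(u)$ and $B_*=\{s\le q\tau\}$, with $Q(u)=\Phi^{-1}((1+u)/2)$. By \eqref{eq:risk}, \ref{G1} and $\E(\hat\sigma-1)^2\le C/n$,
\begin{equation}\label{eq:radius}
\E\tau\le\tau_n+C/m^2,\qquad \E(\hat t-q\tau)^2\le C(1/n+dm/n^2)\le C/m^2 .
\end{equation}
The density of $Y$ given $X$ is at most $\frac12$, so $P(B_k\triangle B_*)\le\|\hat\theta_{k-1}-\hat\theta_{L-1}\|+|\hat t-q\tau|$. Hence $\delta_k\le C(\sqrt{dm_{k-1}}/n+n^{-1/2})$. Corollary~\ref{cor:stable} with $\lambda=d/n^2$ and \eqref{eq:range} give
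\begin{equation}\label{eq:V}
\cV\le C/m^2,\qquad \E\Delta^2\le C/m^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the length of $\cC$.}
Since $B_L=\{s\le\hat t\}$, the function $p$ depends on $z$ only through $s(z)$. Thus $\cC=\{u\in\cU\}$ for a random set $\cU\subset[0,1)$, and $|\cC(x)|=2\tau\int_\cU Q'$. Theorem~\ref{thm:rule}(a) says that $\E(|\cU|\mid T_L)=1-\alpha$. This cancels the first-order term in the length:
\begin{equation}\label{eq:length}
\E|\cC(X_{n+1})|=2q\,\E\tau+2\,\E\Big[\tau\int_0^1(\one_\cU-\one_{[0,1-\alpha]})(u)\{Q'(u)-Q'(1-\alpha)\}\,du\Big].
\end{equation}
Let $\Omega$ be the event that $M\ge m/4$, that $\tau\le C$, and that fewer than $\alpha M/10$ of the values $u(Z_i)$, $i\in H_L$, exceed $1-\alpha/60$. Its complement is negligible, because these values have density at most $3$. On $\Omega$, any $z$ with $u(z)>1-\alpha/60$ has $p(z)\le0.9\alpha+3/M\le\alpha$. So $\cU\subset[0,1-\alpha/60]$, where $Q''$ is bounded, and the bracket in \eqref{eq:length} is at most $C\Delta^2$.

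For large $n$ we always have $\hat q\le\max_{i\le n}s(Z_i)$, because the denominator of \eqref{eq:pvalue} is at least $1/\alpha$ in both cases of the algorithm. This maximum has polynomially bounded second moment, so the complement of $\Omega$ may be ignored. By \eqref{eq:radius} and \eqref{eq:V}, $\E|\cC(X_{n+1})|\le\cL_n+C/m^2$.

\medskip\noindent\emph{Step 4: passing to the interval.}
It remains to show that $\E|\bar\cC(X_{n+1})\setminus\cC(X_{n+1})|\le C/m^2$. The difference is null when $M<m/4$, so suppose that $M\ge m/4$. The function $\nu$ in \eqref{eq:nu} is nonincreasing in $s$ on $[0,\hat t]$ and on $(\hat t,\infty)$. A gap can therefore occur only if $\nu_{\rm in}\le0<\nu_{\rm out}$, where these are the value at $\hat t$ and the limit from the right.

Almost surely no held-out score equals $\hat t$. Put
\[
F=\sum_{i\in H_L}\frac{\psi_L(Z_i)}{1+\xi_L\psi_L(Z_i)},\qquad \bar\xi=\langle\xi_L\rangle,\qquad \kappa=-\langle(\xi_L-\bar\xi)F\rangle .
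\]
Then $\nu_{\rm in}$ and $\nu_{\rm out}$ are the values at $\psi=-\alpha$ and $\psi=1-\alpha$ of
\[
\nu_\psi=\langle(1+\xi_L\psi)F\rangle+U-\alpha=(1+\bar\xi\psi)\langle F\rangle-\psi\kappa+U-\alpha .
\]
Because $dF/d\xi_L\le-cM$, we have $\kappa\ge cM\langle(\xi_L-\bar\xi)^2\rangle\ge0$. Also
\[
\frac d{d\psi}\,\frac{\nu_\psi}{1+\bar\xi\psi}=-\frac{\kappa+\bar\xi(U-\alpha)}{(1+\bar\xi\psi)^2}.
\]
This derivative is at most $2$, and it is nonpositive if $\kappa\ge\frac12$. A gap thus forces $\kappa<\frac12$ and $\nu_{\rm in}>-3$. Each held-out score below $\hat t$ raises $\nu$ by at least $\frac13$ as $s$ decreases past it. So the gap lies between $\hat t$ and the ninth largest held-out score below $\hat t$, or $0$ if there is none.

We next bound the probability that $\kappa<\frac12$. By \eqref{eq:ibp}, $\langle(\xi_L-\bar\xi)\rho_LS\rangle=-1$, and so $\langle(\xi_L-\bar\xi)(F-\rho_LS)\rangle=1-\kappa$. If $\kappa<\frac12$, then $\langle(\xi_L-\bar\xi)^2\rangle\le C/M$, and the Cauchy--Schwarz inequality gives $\langle(F-\rho_LS)^2\rangle\ge cm$. On the other hand,
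\[
F-\rho_LS=\rho_L(V_L+a_LN_L-S_0),\qquad \rho_LN_L\le2M,\qquad |a_L|\le|\hat t-q\tau| .
\]
The event $M>3m$ is negligible. Thus \eqref{eq:mart}, \eqref{eq:radius} and \eqref{eq:V} give $\E(F-\rho_LS)^2\le C$. By Markov's inequality, $\Pr(\kappa<\frac12,\ M\ge m/4)\le C/m$.

The variable $\kappa$ is determined by $T_L$ and the labels $\psi_L(Z_i)$, $i\in H_L$. Condition on $\cF_L$ and these labels. Since $e_L$ is constant on $B_L$, the $M'$ held-out observations in $B_L$ have $u$-values that are i.i.d.\ uniform on $[0,P(B_L)]$. The expected length of the gap on the $u$-scale is therefore at most $9\cdot\one\{\kappa<\frac12\}/(M'+1)$. Outside a negligible event we have $\hat\sigma\ge\frac12$ and $\tau\le C$, hence $P(B_L)\ge c$, and $M'\ge cm$. On $\Omega$, any gap lies in $[0,1-\alpha/60]$, where $\tau Q'$ is bounded. The expected added length is thus at most $C/m^2$.
\end{proof}

\subsection{The lower bounds}
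We use validity through the following lemma. It is a conditional form of the standard argument for the universality of conformal prediction~\cite{vovk,tbr}.

\begin{lemma}\label{lem:test}
Let the protocol be valid and the data exchangeable. Let $g=g(T,Z_1,\dots,Z_{n+1})$ take values in $[0,1]$ and be symmetric in its last $n+1$ arguments. Then
\[
\E\big[(\one\{Z_{n+1}\notin\cC\}-\alpha)\,g\big]\le0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the lexicographically sorted list of $Z_1,\dots,Z_{n+1}$. Conditioning on an event $\{\mathcal Z\in B\}$ of positive probability preserves exchangeability. So \eqref{eq:valid} gives the claim for $g=\one\{T\in A\}\one\{\mathcal Z\in B\}$. A finite signed measure that is nonpositive on rectangles is nonpositive on the product $\sigma$-field, by the monotone class theorem. Every $g$ in the statement is a function of $(T,\mathcal Z)$.
\end{proof}

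\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:tradeoff}]
We may assume that $\cE<\infty$. Give $\theta$ the prior $\mathcal N(0,\vartheta I_d)$. The data are then exchangeable, and all expectations below include the prior. Let $\cD$ be generated by $Z_1,\dots,Z_n$ and the randomization of the protocol. Write $x=X_{n+1}$ and
\[
G=\bX^\top\bX+\vartheta^{-1}I_d,\qquad \bar\theta=G^{-1}\bX^\top\bY,\qquad \sigma_x^2=1+x^\top G^{-1}x .
\]
Then $Y_{n+1}=x^\top\bar\theta+\sigma_x\eta$, where $\eta\sim\mathcal N(0,1)$ is independent of $(\cD,x)$. By \ref{G1} and dominated convergence, we may fix $\vartheta\ge1$ so large that
\begin{equation}\label{eq:leverage}
|\E\sigma_x^2-\tau_n^2|+\E(\sigma_x^2-\tau_n^2)^2\le Cd/n^2 .
\end{equation}
Put
\[
J=[-q\tau_n,q\tau_n],\qquad E=\cC(x)-x^\top\bar\theta,\qquad \ell(x)=\min(1,|E\triangle J|),\qquad b^2=\E\ell(x)^2+d/n^2 .
\]

\medskip\noindent\emph{Step 1: a short set is close to the Bayes interval.}
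Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\lambda=\tau_n/\phi(q)$. The function $1-\lambda\phi_{\tau_n}$ is nonpositive exactly on $J$, so
\[
|E|-|J|-\lambda\int(\one_E-\one_J)\phi_{\sigma_x}=\int_{E\triangle J}|1-\lambda\phi_{\tau_n}|-\lambda\int(\one_E-\one_J)(\phi_{\sigma_x}-\phi_{\tau_n}).
\]
We have $|1-\lambda\phi_{\tau_n}(y)|\ge c\min(1,||y|-q\tau_n|)$, so the first integral on the right is at least $c\ell^2$. The difference $\phi_{\sigma_x}-\phi_{\tau_n}$ is at most $C|\sigma_x-\tau_n|$ in both $L^1$ and $L^\infty$, so the last term is at most $C\ell|\sigma_x-\tau_n|$ in absolute value. The right side is therefore at least $c\ell^2-C(\sigma_x-\tau_n)^2$.

Take expectations. Marginal coverage gives $\E\int_E\phi_{\sigma_x}\ge1-\alpha$. A second-order expansion in $\sigma_x^2$ and \eqref{eq:leverage} give $|\E\int_J\phi_{\sigma_x}-(1-\alpha)|\le Cd/n^2$. Hence
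\begin{equation}\label{eq:lagrange}
\cE\ge c\,b^2-Cd/n^2 .
\end{equation}
Given $(\cD,x)$, the events $\{Z_{n+1}\notin\cC\}$ and $\{|\eta|>q\}$ differ with probability at most $\ell+C|\sigma_x-\tau_n|$. Let $\chi=\one\{|\eta|>q\}-\alpha$. By Lemma~\ref{lem:test}, every $g$ as in that lemma satisfies
\begin{equation}\label{eq:master}
\E(\chi g)\le Cb .
\end{equation}
We apply \eqref{eq:master} to three choices of $g$.

\medskip\noindent\emph{Step 2: the term $1/n$.}
The statistic $\Sigma_n=\bY^\top(I_n+\vartheta\bX\bX^\top)^{-1}\bY$ is symmetric in the observations and has the $\chi^2_n$ law. Its version for $n+1$ observations is $\Sigma_{n+1}=\Sigma_n+\eta^2$. Take $g=\one\{\Sigma_{n+1}>n\}$, and put $\omega(t)=\Pr(\chi^2_n>n-t)$. Since $\E\chi=0$,
\[
\E(\chi g)=\E\big[\chi\,\{\omega(\eta^2)-\omega(q^2)\}\big].
\]
The integrand is nonnegative, and it is at least $c/\sqrt n$ when $\eta^2\ge q^2+1$. Therefore
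\begin{equation}\label{eq:rootn}
b^2\ge c/n .
\end{equation}

\medskip\noindent\emph{Step 3: an accurate fit exposes the test point.}
We claim that there are constants $K$ and $d_0$ with the following property. Let $d\ge d_0$, let $\tilde\theta$ be a function of $T$, and put $D=\bar\theta-\tilde\theta$. Then, for any fixed $t>0$,
\begin{equation}\label{eq:trace}
t^2\ge Kd/n^2\ \text{ and }\ \Pr(\|D\|\le t)\ge\tfrac12\qquad\Longrightarrow\qquad b\ge\frac{c\,d}{n^2t^2}.
\end{equation}
The posterior mean based on all $n+1$ observations is symmetric in them. It equals $\bar\theta+\eta w$, where $w=G^{-1}x/\sigma_x$. So we may take $g=1-\Psi(\eta)$ in \eqref{eq:master}, with
\[
\Psi(\eta)=\exp\{-\|D+\eta w\|^2/(2t^2)\}.
\]
Let $A_1=D^\top w/t^2$ and $A_2=\|w\|^2/t^2$. Then $\Psi''(0)=(A_1^2-A_2)\Psi(0)$. Also $\Psi$ is a translate of $\exp(-A_2\eta^2/2)$ times a factor at most $1$, so $\sup|\Psi^{(4)}|\le3A_2^2$. The variable $\chi$ is even in $\eta$, with $\E\chi=0$ and $\E(\chi\eta^2)=2q\phi(q)$. Taylor's theorem gives
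\[
\E(\chi g\mid\cD,x)\ge q\phi(q)(A_2-A_1^2)\Psi(0)-A_2^2 .
\]
By \ref{G2}, all eigenvalues of $G$ lie in $[cn,Cn]$ outside an event in $\cD$ of probability at most $e^{-cn}$. Write $\mu=d/(n^2t^2)$. When the eigenvalue bounds hold, averaging over $x$ and using $d\le n$ gives
\[
\E(A_2\mid\cD)\ge c\mu,\qquad \E(A_2^2\mid\cD)\le C\mu^2,\qquad
\Psi(0)\E(A_1^2\mid\cD)\le\frac{C\|D\|^2}{n^2t^4}e^{-\|D\|^2/(2t^2)}\le\frac{C\mu}d .
\]
Moreover, $\Psi(0)\ge e^{-1/2}$ with probability at least $\frac12$. Hence
\[
Cb\ge\E(\chi g)\ge c\mu-C\mu/d-C\mu^2-e^{-cn}.
\]
For $d_0$ and $K$ large, the two middle terms total at most $c\mu/2$. Since $e^{-cn}\le1/n\le b$ for large $n$, \eqref{eq:trace} follows.

\medskip\noindent\emph{Step 4: proof of Theorem~\ref{thm:tradeoff}.}
We may assume that $\cR<\infty$. Let $\tilde\theta=\E\{x\hat f(x)\mid T\}$ be the coefficient of the linear projection of $\hat f$. The risk of $\hat f$ under the prior equals $\E\{\hat f(x)-x^\top\bar\theta\}^2+\E\sigma_x^2-1$. So \eqref{eq:leverage} gives
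\[
\E\|D\|^2\le\E\{\hat f(x)-x^\top\bar\theta\}^2\le\cR+Cd/n^2 .
\]
Apply \eqref{eq:trace} with $t^2$ a large multiple of $\cR+d/n^2$. This gives $b\,(\cR+d/n^2)\ge cd/n^2$, and \eqref{eq:lagrange} gives $b^2\le C(\cE_++d/n^2)$. Inequality \eqref{eq:tradeoff} follows.

For $d\ge d_0$, it implies $\max(\cE,\cR)+d/n^2\ge c(d/n^2)^{2/3}$. For every $d$, \eqref{eq:lagrange} and \eqref{eq:rootn} give $\cE+Cd/n^2\ge c/n$, and $r_n\le C/n$ when $d<d_0$. Since $d/n^2\le n^{-1/3}r_n$, we conclude that $\max(\cE,\cR)\ge cr_n$.

\medskip\noindent\emph{Step 5: residual protocols.}
Now let $\cC(x)=\hat f(x)+\mathcal A$. Let $x'$ be an independent copy of $x$, and define a pseudometric on functions by
\[
\varrho(f_1,f_2)^2=\E_{x,x'}\min\big[1,\{(f_1-f_2)(x)-(f_1-f_2)(x')\}^2\big].
\]
Identifying vectors with linear functions, we have $c\min(1,\|\theta_1-\theta_2\|)\le\varrho(\theta_1,\theta_2)\le2\|\theta_1-\theta_2\|$. Put $a(x)=x^\top\bar\theta-\hat f(x)$, so that $|E\triangle J|=|\mathcal A\triangle(a(x)+J)|$. The triangle inequality for symmetric differences gives
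\[
2\min\{|a(x)-a(x')|,\,2q\tau_n\}\le|\mathcal A\triangle(a(x)+J)|+|\mathcal A\triangle(a(x')+J)| .
\]
Thus $\min\{1,|a(x)-a(x')|\}\le C\{\ell(x)+\ell(x')\}$, and $\E\varrho(\hat f,\bar\theta)^2\le Cb^2$.

Let $\tilde\theta$ be the first point, in a fixed enumeration of $\mathbb Q^d$, that minimizes $\varrho(\hat f,\cdot)$ over $\R^d$ to within $1/n$. It is a function of $T$, and $\varrho(\tilde\theta,\bar\theta)\le2\varrho(\hat f,\bar\theta)+1/n$. Hence $D=\bar\theta-\tilde\theta$ satisfies
\begin{equation}\label{eq:close}
\E\min(1,\|D\|^2)\le C_1b^2 .
\end{equation}
Set $t^2=\max(2C_1,K)\,b^2$. If $t>1$, then $b\ge c$. If $t\le1$ and $d\ge d_0$, Markov's inequality and \eqref{eq:trace} give $b^3\ge cd/n^2$. Together with \eqref{eq:rootn}, this shows that $b^2\ge cr_n$ in all cases. The last term of \eqref{eq:lagrange} is therefore of smaller order, and
\begin{equation}\label{eq:final}
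\cE\ge cb^2\ge c\,r_n .
\end{equation}

\medskip\noindent\emph{Step 6: the calibration size.}
Suppose in addition that the protocol is a subset protocol with $\E n_2\le m$. With $\tilde\theta$ from Step 5, let $B=\{(x,y):|y-x^\top\tilde\theta|\le q\tau_n\}$. Let $n_B$ count the calibration observations outside $B$, and put $k=\lfloor2m\rfloor+1$, so that $\Pr(n_B<k)\ge\frac12$.

The sum $n_B+\one\{Z_{n+1}\notin B\}$ is the number of all $n+1$ observations outside $B$, minus a function of $T$. So we may take
\[
g=k^{-1}\min\big(k,\;n_B+\one\{Z_{n+1}\notin B\}\big).
\]
By \eqref{eq:leverage} and \eqref{eq:close}, the events $\{Z_{n+1}\notin B\}$ and $\{|\eta|>q\}$ differ with probability at most $Cb$. Since $\eta$ is independent of $n_B$,
\[
Cb\ge\E(\chi g)=k^{-1}\E\big(\chi\,\one\{n_B<k\}\one\{Z_{n+1}\notin B\}\big)\ge k^{-1}\big\{\tfrac12\alpha(1-\alpha)-Cb\big\}.
\]
Hence $b\ge c/k$, and \eqref{eq:final} gives $\cE\ge c/(m+1)^2$.
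\end{proof}

\begin{thebibliography}{99}\small

\bibitem{jack} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{Ann. Statist.} 49:486--507, 2021.

\bibitem{unify} R.~F. Barber and R.~J. Tibshirani. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

\bibitem{tournament} A.~Bhattacharyya, B.~Zhang and R.~F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.

\bibitem{rolling} C.~Cheng, R.~Liang and R.~F. Barber. Rolling conformal prediction in sequential model training. arXiv:2609.26951, 2026.

\bibitem{cho} Y.~H. Cho and J.~Awan. Beyond data splitting: full-data conformal prediction by differential privacy. arXiv:2603.07522, 2026.

\bibitem{das} S.~Das, B.~Yaghooti, T.~A. Kuffner and S.~N. Lahiri. On optimal data splitting for split conformal prediction. arXiv:2606.31600, 2026.

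\bibitem{dhillon} G.~S. Dhillon, G.~Deligiannidis and T.~Rainforth. On the expected size of conformal prediction sets. In \emph{AISTATS}, 2024.

\bibitem{dwork} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem{fh} W.~Fithian and T.~Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42:1693--1724, 2014.

\bibitem{fst} W.~Fithian, D.~Sun and J.~Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56:607--617, 2008.

\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1:59--79, 1995.

\bibitem{hmt} N.~Halko, P.~G. Martinsson and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53:217--288, 2011.

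\bibitem{hir} K.~Hirano, G.~W. Imbens and G.~Ridder. Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71:1161--1189, 2003.

\bibitem{lei} J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani and L.~Wasserman. Distribution-free predictive inference for regression. \emph{J. Amer. Statist. Assoc.} 113:1094--1111, 2018.

\bibitem{leiner} J.~Leiner, B.~Duan, L.~Wasserman and A.~Ramdas. Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120, 2025.

\bibitem{papa} H.~Papadopoulos, K.~Proedrou, V.~Vovk and A.~Gammerman. Inductive confidence machines for regression. In \emph{ECML}, 2002.

\bibitem{rasines} D.~G. Rasines and G.~A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110:597--614, 2023.

\bibitem{wcp} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es and A.~Ramdas. Conformal prediction under covariate shift. In \emph{NeurIPS}, 2019.

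\bibitem{tbr} R.~J. Tibshirani, R.~F. Barber and A.~Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

\bibitem{vovk} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{xie} T.~Xie, Y.~Zhou, Z.~Liang, S.~Favaro and M.~Sesia. Conformal inference for open-set and imbalanced classification. arXiv:2510.13037, 2025.

\bibitem{zhang} X.~Zhang, B.~Zhang and L.~He. Split conformal interval length under Huber contamination. arXiv:2610.15458, 2026.

\end{thebibliography}
\end{document}
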